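# Disjoint Local Clusters from Higher-Order Clustering Coefficients

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network whose cliques tend to extend to larger cliques contains a good local cluster. Yin, Benson, Leskovec, and Gleich proved this by bounding the ℓ-clique conductance of the best 1-hop neighborhood in terms of the ℓth-order clustering coefficient $C_\ell$. The best known form of their theorem gives one neighborhood, for one motif, with conductance at most $1-C_\ell$. Here we remove both restrictions. First, for every $\tau\in(0,1]$, we find pairwise disjoint clusters, each inside a neighborhood and each of conductance at most $\tau$, that contain the centers of all but a $(1-C_\ell)/\tau$ fraction of the ℓ-wedges. This trade-off is optimal for $\ell\le5$, and its constant cannot be lowered for any ℓ. The same method bounds ordinary edge conductance by $\frac54(1-C_\ell)$. Second, when $C_\ell$ exceeds $2/3$ by a constant, we find a single subset of a neighborhood whose $j$-clique conductance is $O(\min\{1-C_\ell,1/j\})$ for all $2\le j\le\ell$ at once. This is optimal up to a constant factor, and for large cliques it is smaller than $1-C_\ell$ by an unbounded factor.

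## 1 INTRODUCTION

Local graph clustering looks for a well-separated set of nodes within a small part of a network. In the higher-order setting, separation is measured by *motif conductance*, which counts the copies of a small subgraph, such as a clique, that the set cuts [4]. The simplest candidates for such a set are the 1-hop neighborhoods.

Gleich and Seshadhri showed that a large clustering coefficient forces some neighborhood to have small edge conductance [5]. Yin et al. extended this to cliques [13, Theorem 4.4]. If no neighborhood holds more than half of the ℓ-clique volume, then some node $u$ satisfies

$$\phi_{K_\ell}(N(u))\le\frac{1-C_\ell}{1-C_\ell+[C_\ell/(1+\sqrt{1-C_\ell})]^2}.\tag{1}$$

Later work on closure coefficients [12] leads to the sharper bound $1-C_\ell$.

These results leave three questions. They promise only one cluster, although their purpose is to find many. Counting good neighborhoods does not settle this, because the neighborhoods may overlap heavily. They also treat each clique size separately, although experiments show that one set is often good for several sizes, an observation that Yin et al. left for future study [13, Section 6]. Finally, they do not say whether part of a neighborhood can beat $1-C_\ell$.

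**Present work: Many clusters and many motifs.** We address all three questions using only the value of $C_\ell$. Theorem 4.1 replaces the single cluster by a family of disjoint clusters, with no loss in the conductance threshold. For example, if $C_\ell=0.99$, then disjoint clusters of conductance at most $0.1$ contain the centers of 90% of the ℓ-wedges. The theorem also transfers higher-order clustering to edge conductance. On the DBLP co-authorship network, this lowers the guarantee from about $0.69$ to about $0.22$.

Theorem 4.3 gives one cluster that is good for every clique size $j\le\ell$, with a bound that decays like $1/j$. Its proof combines the Kruskal–Katona theorem with two ways of pruning a neighborhood.

We then construct graphs that show how far these results can be pushed (Theorem 5.1). In particular, the decay in $j$ is impossible for whole neighborhoods, and it is impossible even for their subsets when $C_\ell=1/2$.

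## 2 PRELIMINARIES

Let $G=(V,E)$ be a finite, simple, undirected graph. We write $d_v$ for the degree of $v$ and $N(v)$ for the set consisting of $v$ and its neighbors. A set is *local* if it is contained in some $N(u)$.

**Clique cut, volume, and conductance.** For $j\ge2$, let $\mathrm{cut}_j(S)$ be the number of $j$-cliques that meet both $S$ and $V\setminus S$. Let $\mathrm{vol}_j(S)$ be the sum of $|Q\cap S|$ over all $j$-cliques $Q$. Define

$$\phi_{K_j}(S)=\frac{\mathrm{cut}_j(S)}{\min\{\mathrm{vol}_j(S),\mathrm{vol}_j(V\setminus S)\}},\qquad \psi_j(S)=\frac{\mathrm{cut}_j(S)}{\mathrm{vol}_j(S)}.$$

Any bound on $\psi_j(S)$ includes the assertion that $\mathrm{vol}_j(S)>0$. Under the volume assumption of (1), taken for $j$-cliques, we have $\phi_{K_j}=\psi_j$ on local sets. We state our results for $\psi_j$, so they need no volume assumption.

**Wedges and clustering coefficients.** Fix $\ell\ge2$ and put $r=\ell-1$. For a clique $X$, let

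$$T(X)=\bigcap_{v\in X}N(v),\qquad t_X=|T(X)|.$$

The set $T(X)$ is local and contains $X$. Below, $Q$ ranges over ℓ-cliques, and $P$ ranges over the $r$-cliques that lie in some ℓ-clique.

An *ℓ-wedge* with center $v$ is a triple $(Q,v,w)$ with $v\in Q$ and $w\in N(v)\setminus Q$. It is *closed* if $w\in T(Q)$ and *open* otherwise. We assume that the number $W$ of ℓ-wedges is positive. The coefficient $C_\ell$ is the fraction that are closed [11], and we write $\varepsilon=1-C_\ell$. Let $p_\ell(S)$ be the fraction of ℓ-wedges with center in $S$.

Let $k_v$ be the number of ℓ-cliques containing $v$. The numbers of closed and open wedges centered at $v$ are

$$c_v=\sum_{Q\ni v}(t_Q-\ell),\qquad o_v=\sum_{Q\ni v}|N(v)\setminus T(Q)|.$$

Thus $c_v+o_v=k_v(d_v-r)$, $\sum_vc_v=C_\ell W$, and $\sum_vo_v=\varepsilon W$.

**A counting identity.** For each node $v$ and any function $f$,

$$\sum_{P:\,v\in T(P)}f(P)=\sum_{Q\ni v}\Big[f(Q-v)+\sum_{w\in Q-v}\frac{f(Q-w)}{t_{Q-w}-r}\Big].\tag{2}$$

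Indeed, if $v\notin P$, then $P=Q-v$ for exactly one $Q$. If $v\in P$, then $P=Q-w$ for exactly $t_P-r$ pairs $(Q,w)$.

## 3 RELATED WORK

The closest results are the neighborhood bounds discussed above [5, 12, 13]. We regard the bound $1-C_\ell$ for a single neighborhood as known for every ℓ. Charging neighborhood cuts to open wedges is an idea from [5, 13].

Gupta, Roughgarden, and Seshadhri extract disjoint dense sets of radius two that contain an $\Omega(C_2^4)$ fraction of the triangles [6]. Basu, Bera, and Seshadhri prove a spectral counterpart [3]. Those theorems concern triangles and give internal density guarantees, with polynomial losses. Ours concern conductance and cliques of any size. Li, Yang, and Li relate clusterability across dimensions for a different, simplicial notion of conductance, starting from a given good partition [7].

Several of our tools are borrowed. Making sets disjoint without increasing their cuts, known as *uncrossing*, is standard in min-max partitioning and related problems [2, 8, 10]. It can destroy most of a set's volume, so we combine it with a potential that also controls conductance. The Kruskal–Katona theorem was applied to higher-order clustering coefficients in [11]. Removing the atypical nodes of a near-clique is familiar from correlation clustering [1].

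## 4 LOCAL CLUSTERS WITH SMALL MOTIF CONDUCTANCE

We first find many disjoint clusters for one motif. We then find one cluster for many motifs.

### 4.1 Finding many disjoint clusters

Informally, the fraction of wedges that cannot be placed in good clusters is what Markov's inequality would suggest if overlaps were allowed. Requiring the clusters to be disjoint costs nothing.

**Theorem 4.1.** *Let $\ell\ge2$ and $0<\tau\le1$.*

*(a) There are pairwise disjoint local sets $S_1,\dots,S_m$ with $\psi_\ell(S_i)\le\tau$ for all $i$ and*

$$p_\ell(S_1\cup\dots\cup S_m)\ge1-\frac{1-C_\ell}{\tau}.$$

*(b) There are pairwise disjoint local sets $S_1,\dots,S_m$ with $\psi_2(S_i)\le\tau$ for all $i$ and*

$$p_\ell(S_1\cup\dots\cup S_m)\ge1-\frac54\cdot\frac{1-C_\ell}{\tau}.$$

*For fixed ℓ and rational $\tau$, both families can be computed in polynomial time.*

Both parts use the following procedure. Throughout, $R$ denotes the set of nodes in no member of the current family $\mathcal S$.

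> **Algorithm 1: Packing clusters.**
>
> **Input:** clique size $j$, threshold $\tau\in(0,1]$, family $\mathcal A$ of node sets.
>
> Start with $\mathcal S=\emptyset$. While some $A\in\mathcal A$ has $\tau\,\mathrm{vol}_j(A\cap R)>\mathrm{cut}_j(A)$, do the following.
>
> 1. Set $X\leftarrow A$.
> 2. For each $S\in\mathcal S$ in turn: if $\mathrm{cut}_j(S\setminus X)\le\mathrm{cut}_j(S)$, set $S\leftarrow S\setminus X$; otherwise set $X\leftarrow X\setminus S$.
> 3. Add $X$ to $\mathcal S$.
> 4. Discard every $S\in\mathcal S$ with $\mathrm{vol}_j(S)=0$ or $\mathrm{cut}_j(S)>\tau\,\mathrm{vol}_j(S)$.
>
> **Output:** $\mathcal S$.

**Lemma 4.2.** *Algorithm 1 stops within $(\mathrm{vol}_j(V)+1)^2$ rounds. Its output sets are disjoint, each lies in a member of $\mathcal A$, and each has $\psi_j\le\tau$. At termination,*

$$\tau\,\mathrm{vol}_j(A\cap R)\le\mathrm{cut}_j(A)\quad\text{for all }A\in\mathcal A.\tag{3}$$

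*Proof.* For any sets $X$ and $S$,

$$\mathrm{cut}_j(X\setminus S)+\mathrm{cut}_j(S\setminus X)\le\mathrm{cut}_j(X)+\mathrm{cut}_j(S).$$

To check this, consider one clique. If both sets cut it, it contributes 2 to the right side. Otherwise it lies inside or outside one of the sets, and it contributes equally to both sides.

It follows that step 2 never increases the cut of any set. It also makes $X$ disjoint from every member of $\mathcal S$ while preserving their union. Consider the potential

$$\Phi=\sum_{S\in\mathcal S}\mathrm{cut}_j(S)+\tau\,\mathrm{vol}_j(R).$$

Steps 1–3 change $\Phi$ by at most $\mathrm{cut}_j(A)-\tau\,\mathrm{vol}_j(A\cap R)<0$, and step 4 does not increase it. Initially $\Phi=\tau\,\mathrm{vol}_j(V)$, so after each round $\Phi=a+\tau b$ for integers $0\le a,b\le\mathrm{vol}_j(V)$. This bounds the number of rounds. The other claims follow from step 4 and the stopping rule. □

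*Proof of Theorem 4.1(a).* Run Algorithm 1 with $j=\ell$ and $\mathcal A=\{N(u):u\in V\}$. If $N(u)$ cuts $Q$, then $(Q,v,u)$ is an open wedge for some $v\in Q$. Hence $\sum_u\mathrm{cut}_\ell(N(u))\le\varepsilon W$, as in [13, Lemma 4.5]. Summing (3) over $u$ gives

$$\tau\,p_\ell(R)W\le\tau\sum_{v\in R}k_v(d_v+1)=\tau\sum_u\mathrm{vol}_\ell(N(u)\cap R)\le\varepsilon W.\qquad\square$$

Part (a) contains the earlier results. If $\varepsilon<\tau$, the output is nonempty, so the first round finds a whole neighborhood with $\psi_\ell<\tau$. Letting $\tau$ decrease to $\varepsilon$ gives the bound $1-C_\ell$, which implies (1).

*Proof of Theorem 4.1(b).* Run Algorithm 1 with $j=2$ and with the sets $T(P)$ as $\mathcal A$. Give $P$ the weight $g(t_P)$, where

$$g(t)=\frac{(t-r)(t-\ell)}{t(t-1)}=\Big(1-\frac rt\Big)\Big(1-\frac r{t-1}\Big).$$

For $t\ge\ell$, this function is increasing and lies in $[0,1]$. Define

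$$\mathrm{in}_v=\sum_{P:\,v\in T(P)}g(t_P)\big(|N(v)\cap T(P)|-1\big),\qquad \mathrm{out}_v=\sum_{P:\,v\in T(P)}g(t_P)\,|N(v)\setminus T(P)|.$$

The weighted sum of the inequalities (3) is

$$\tau\sum_{v\in R}(\mathrm{in}_v+\mathrm{out}_v)\le\sum_{v\in V}\mathrm{out}_v.\tag{4}$$

For distinct $v,w\in Q$, we have $N(v)\cap T(Q-v)=T(Q)$ and $T(Q)\subseteq T(Q-w)\subseteq N(v)$. By (2),

$$\mathrm{in}_v=\sum_{Q\ni v}\Big[g(t_{Q-v})(t_Q-1)+\sum_{w\in Q-v}\Big(1-\frac{\ell}{t_{Q-w}}\Big)\Big]\ge\sum_{Q\ni v}\Big[g(t_Q)(t_Q-1)+r\Big(1-\frac\ell{t_Q}\Big)\Big]=c_v.$$

Next, $r(t-\ell)\le(t-1)^2/4$ because the two factors sum to $t-1$. Therefore $g(t)/(t-r)\le1/(4r)$, and (2) gives $\mathrm{out}_v\le\frac54o_v$. Combining these estimates with (4),

$$\tau\,p_\ell(R)W\le\tau\sum_{v\in R}(\mathrm{in}_v+o_v)\le\sum_{v\notin R}\mathrm{out}_v+\sum_{v\in R}\big[(1-\tau)\,\mathrm{out}_v+\tau o_v\big]\le\frac54\varepsilon W.$$

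The running time in both parts follows from Lemma 4.2. □

As before, it follows that some local set has $\psi_2\le\frac54(1-C_\ell)$. This beats $1-C_2$ whenever a higher-order coefficient is sufficiently larger than $C_2$.

### 4.2 Finding one cluster for all clique sizes

Our second result uses $C_\ell$ to control every order up to ℓ with the same set.

**Theorem 4.3.** *Suppose that $C_\ell>2/3$, and let $\delta=(3C_\ell-2)/4$. There is a local set $S$ such that, for every $2\le j\le\ell$,*

$$\psi_j(S)\le2400\,\frac{\ln(1/\delta)}{\delta}\,\min\Big\{1-C_\ell,\ \frac1j\Big\}.$$

For $C_\ell\ge0.7$, say, the factor in front of the minimum is bounded by an absolute constant. We have not optimized it, and the gain over $1-C_\ell$ is asymptotic in $j$.

The proof uses four lemmas. For a node with $k_v>0$, define its *effective degree* by

$$x_v=r+c_v/k_v.$$

Then $r\le x_v\le d_v$ and $k_v(d_v-x_v)=o_v$. The first lemma says that $v$ lies in at least as many cliques as it would if it had $x_v$ mutually adjacent neighbors.

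**Lemma 4.4.** *If $k_v>0$, then $\mathrm{vol}_j(\{v\})\ge\binom{x_v}{j-1}$ for $2\le j\le\ell$.*

*Proof.* We use Lovász's form of the Kruskal–Katona theorem [9, Exercise 13.31]. If a family of $i$-sets has size $\binom yi$ for a real $y\ge i$, then for each $i'\le i$ its members contain at least $\binom y{i'}$ distinct $i'$-sets.

Write $k_v=\binom yr$ with $y\ge r$. Applying the theorem to the $r$-cliques among the neighbors of $v$ gives $\mathrm{vol}_j(\{v\})\ge\binom y{j-1}$. It remains to show that $x_v\le y$, which is clear if $c_v=0$. Otherwise the neighbors of $v$ span $c_v/\ell=\binom z\ell$ cliques of size ℓ, for some $z\ge\ell$. The theorem gives $z\le y$, so $c_v=(z-r)\binom zr\le(y-r)k_v$. □

For $0<\delta\le1/4$, call a nonempty set $S$ *δ-anchored* if every $v\in S$ satisfies

$$k_v>0,\qquad d_v\le2x_v,\qquad|N(v)\setminus S|\le(1-\delta)x_v.\tag{5}$$

Such a node has too few outside neighbors to hold most of its cliques.

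**Lemma 4.5.** *If $S$ is δ-anchored, then $\psi_j(S)\le12\ln(1/\delta)/(\delta j)$ for $2\le j\le\ell$.*

*Proof.* For $v\in S$, choose a uniformly random $j$-clique containing $v$. Let $J_v$ count its other nodes that lie in $S$. The number of $j$-cliques meeting $S$ is

$$\sum_{v\in S}\mathrm{vol}_j(\{v\})\,\mathbb E\Big[\frac1{1+J_v}\Big],$$

so it suffices to bound each expectation.

Put $i=j-1$ and $x=x_v\ge i$. The node $v$ has $a\le2x$ neighbors in $S$ and $b\le(1-\delta)x$ neighbors outside $S$. Let $0\le m\le\delta i$ be an integer, and note that $b\le x-m$. If $b<i-m$, then $\mathbb P[J_v=m]=0$. Otherwise Lemma 4.4 gives

$$\begin{aligned}
\mathbb P[J_v=m]&\le\frac{\binom am\binom b{i-m}}{\binom xi}=\binom am\prod_{q=0}^{m-1}\frac{i-q}{x-q}\prod_{q=0}^{i-m-1}\frac{b-q}{x-m-q}\\
&\le\frac{(2i)^m}{m!}\Big(\frac{(1-\delta)i}{i-m}\Big)^{i-m}\le\frac{(2ei)^m}{m!}\,e^{-\delta i}.
\end{aligned}$$

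The second line uses $x/(x-m)\le i/(i-m)$ and then $1+y\le e^y$.

Let $L=\ln(1/\delta)\ge\ln4$ and $\beta=\delta/(10L)$. Since $\ln(20e^2L)\le4L$ in this range, we have $\beta\ln(2e^2/\beta)\le\delta/2$. Hence

$$\mathbb P[J_v\le\beta i]\le e^{-\delta i}\Big(\frac{2e}\beta\Big)^{\beta i}\sum_{m\ge0}\frac{(\beta i)^m}{m!}\le e^{-\delta i/2}.$$

Therefore

$$\mathbb E\Big[\frac1{1+J_v}\Big]\le\frac1{1+\delta i/2}+\frac1{1+\beta i}\le\frac{2+10L}{\delta j}\le\frac{12L}{\delta j}.\qquad\square$$

Next we show that a local anchored set exists.

**Lemma 4.6.** *If $\ell\ge3$, $C_\ell>2/3$, and $\delta=(3C_\ell-2)/4$, then some local set is δ-anchored.*

*Proof.* Suppose not. Then we can empty each $N(u)$ by repeatedly deleting a node that violates (5) in the current set. Fix such a deletion order for every $u$.

Consider the tuples $(Q,u,v,w)$ with distinct $u,v\in Q$ and $w\in T(Q)\setminus\{u,v\}$. For a given $v$ with $k_v>0$, their number is

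$$r\sum_{Q\ni v}(t_Q-2)=rk_v(x_v-1).$$

Call a tuple *forward* if $v$ is deleted from $N(u)$ before $w$. Exchanging $v$ and $w$, and replacing $Q$ by $Q-v+w$ when $w\notin Q$, is an involution on the tuples. Thus exactly half of them are forward.

We claim that fewer than $rk_v(d_v-x_v+\delta x_v)$ forward tuples have a given $v$. If $d_v>2x_v$, this already holds for the total number of tuples with that $v$. Otherwise $v$ is deleted for violating the last condition of (5). For each of the $rk_v$ choices of $(Q,u)$, fewer than $d_v-(1-\delta)x_v$ neighbors of $v$ then remain to serve as $w$. This proves the claim.

Let $U=\sum_vk_v$, so that $\sum_vk_vx_v=C_\ell W+rU$. Summing the claim over $v$ and dividing by $r$ gives

$$\tfrac12\big(C_\ell W+(r-1)U\big)<\varepsilon W+\delta(C_\ell W+rU).$$

Since $r\ge2$, we have $(r-1)/2\ge r/4\ge\delta r$. Hence $C_\ell/2-\varepsilon<\delta$. But $C_\ell/2-\varepsilon=2\delta$, a contradiction. □

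When $\varepsilon$ is small, we also need a bound proportional to $\varepsilon$. We obtain it by choosing an anchored set that is close to an isolated clique.

**Lemma 4.7.** *If $\varepsilon<1/400$, then some local set $S$ has $\psi_j(S)\le\min\{1608\varepsilon,\,67/j\}$ for all $2\le j\le\ell$.*

*Proof.* **Choosing a near-clique.** Every $v\in T(P)$ has $k_v>0$. Define

$$\mathrm{err}_P(v)=|N(v)\,\triangle\,T(P)|+d_v-x_v,$$

and let $\eta_P$ be its mean over $T(P)$. By (2),

$$\begin{aligned}
\sum_P(t_P-r)\eta_P&\le\sum_Q\sum_{v\in Q}\Big[\mathrm{err}_{Q-v}(v)+\frac1r\sum_{w\in Q-v}\mathrm{err}_{Q-w}(v)\Big]\\
&\le\sum_Q\sum_{v\in Q}\Big[2|N(v)\setminus T(Q)|+2(d_v-x_v)+|T(Q-v)\setminus N(v)|\Big].
\end{aligned}$$

The first two terms each sum to $2\varepsilon W$. The third counts pairs $(Q,y)$ in which $y\notin Q$ is adjacent to all but one node of $Q$. Distinct pairs give distinct open wedges, so the whole sum is at most $5\varepsilon W$.

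On the other hand, the map $(Q,v,w)\mapsto(Q-v,v,w)$ on closed wedges shows that $\sum_P(t_P-r)(t_P-\ell)\ge C_\ell W$. So some $P$ has $t_P>\ell$ and $\eta_P\le(5\varepsilon/C_\ell)(t_P-\ell)$.

Fix this $P$ and put $A=T(P)$, $s=|A|\ge3$, $h=s-\ell$, and $\theta=6\varepsilon<1/64$. Dropping the subscript $P$, we have

$$\sum_{v\in A}\mathrm{err}(v)\le\theta hs,\qquad x_v\ge s-1-\mathrm{err}(v)\quad(v\in A).\tag{6}$$

**Pruning.** Let $S=\{v\in A:\mathrm{err}(v)\le s/8\}$. By (6), $|A\setminus S|\le8\theta h\le s/8$. Each $v\in S$ satisfies

$$x_v\ge7s/8-1\ge s/2,\qquad d_v\le x_v+s/8,\qquad|N(v)\setminus S|\le s/4.$$

Thus $S$ is $\frac14$-anchored, and Lemma 4.5 gives $\psi_j(S)\le67/j$. If $\theta j>1/4$, this is at most $268\theta=1608\varepsilon$. Assume from now on that $\theta j\le1/4$, and let $D=\binom{s-1}{j-1}$.

**Volume.** Every factor in the numerator $(s-1)\cdots(s-j+1)$ of $D$ exceeds $h$. Hence

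$$\binom{s-1-2\theta h}{j-1}\ge(1-2\theta)^jD\ge\frac D2,\qquad\binom{s-1+2\theta h}{j-1}\le(1+2\theta)^jD\le\sqrt e\,D.\tag{7}$$

At least $s/2$ nodes of $A$ have $\mathrm{err}(v)\le2\theta h$, and these nodes lie in $S$. Lemma 4.4, (6), and (7) give $\mathrm{vol}_j(S)\ge sD/4$.

**Cut.** By (6), at most $\theta hs$ edges leave $A$. Let $Z$ be the set of nodes outside $A$ with more than $s/2$ neighbors in $A$. Then $|Z|\le2\theta h$.

A cut clique inside $A\cup Z$ contains one of the at most $10\theta h$ nodes of $(A\cup Z)\setminus S$. By (7), there are at most $10\sqrt e\,\theta sD$ such cliques.

Every other cut clique contains an edge $vw$ with $v\in S$ and $w\notin A\cup Z$. These two nodes have at most $(s/2-1)+(s/8-1)\le\frac58(s-2)$ common neighbors. The number of $j$-cliques containing the edge is therefore at most

$$\Big(\frac58\Big)^{j-2}\binom{s-2}{j-2}=\Big(\frac58\Big)^{j-2}\frac{j-1}{s-1}\,D\le\frac{5D}{4(s-1)}.$$

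There are at most $\theta hs$ such edges, so they contribute at most $\frac54\theta sD$ cliques. Altogether $\mathrm{cut}_j(S)\le18\theta sD$, and $\psi_j(S)\le72\theta\le1608\varepsilon$. □

*Proof of Theorem 4.3.* Note that $\ln(1/\delta)/\delta>1$. If $\varepsilon<1/400$, use Lemma 4.7. Otherwise $\min\{\varepsilon,1/j\}\ge1/(200j)$ for all $j\ge2$. For $\ell\ge3$, the result then follows from Lemmas 4.5 and 4.6. For $\ell=2$, the claimed bound exceeds 1, so any single non-isolated node suffices. □

## 5 EXAMPLES

We first give synthetic networks that match our bounds. We then evaluate Theorem 4.1 on published statistics of real networks.

### 5.1 Lower bounds from synthetic networks

**Theorem 5.1.** *Fix $C\in(0,1)$. There are graphs $G_s$ in which no neighborhood holds more than half of any clique volume, and such that the following hold for all fixed $\ell,j\ge2$ as $s\to\infty$.*

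*(i) $C_\ell\to C$, and every neighborhood has $\psi_j=1-C+o(1)$.*

*(ii) If $j\le5$ or $1/C$ is an integer, then every nonempty local set has $\psi_j\ge1-C-o(1)$.*

*(iii) Every nonempty local set has $\psi_j\ge\frac14\min\{1-C,1/j\}-o(1)$.*

*Proof.* **Construction.** Let $\mu=1/C$. Choose $m_1,\dots,m_s\in\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$ with mean $\bar m=\mu+o(1)$. The nodes are the axis-parallel lines of the grid $[m_1]\times\dots\times[m_s]$, each labeled by its direction. Two nodes are adjacent if the lines meet. We take two disjoint copies of this graph, which ensures the volume condition.

The $s$ lines through a grid point form a clique, which we call a *block*. A line in direction $i$ lies in $m_i$ blocks. Pairwise intersecting lines agree in every coordinate that they fix, so each clique with at least two nodes lies in exactly one block. Each direction carries the same total clique volume. Hence

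$$C_\ell=\frac{s-\ell}{\bar m(s-1)-\ell+1}\to C.$$

**Subsets of a block.** Let $X$ be a nonempty subset of a block. Put $z=|X|/s$, $y=1-z$, and $D=\binom{s-1}{j-1}$. Let $m_X$ be the mean number of blocks containing a node of $X$. Since the $m_i$ differ by at most one,

$$m_X\ge\max\{1,\bar m-y\}.\tag{8}$$

We have $\mathrm{vol}_j(X)=|X|m_XD$, and the other blocks contribute $|X|(m_X-1)D$ cut cliques. The block itself contributes $|X|D\,\mathbb E[\mathbf 1_{J<j-1}/(1+J)]$, where $J$ counts the other nodes of $X$ in a random $j$-clique of the block through a fixed node of $X$. The hypergeometric law of $J$ is within $O(j^2/s)$ of $\mathrm{Bin}(j-1,z)$ in total variation. Thus, uniformly in $X$,

$$\psi_j(X)=1-\frac{1-f_j(z)}{m_X}+o(1),\qquad f_j(z)=\frac{1-z^j-y^j}{jz}.\tag{9}$$

**Reduction to a block.** Let $S\subseteq N(u)$ be nonempty. If $|S|<\sqrt s$, a random $j$-clique through a node of $S$ contains a second node of $S$ with probability $o(1)$. In that case $\psi_j(S)=1-o(1)$.

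Otherwise, deleting $u$ changes $\psi_j(S)$ by $o(1)$. The remaining nodes split among the blocks through $u$, with no edges between different pieces. Cuts and volumes add over the pieces, so it suffices to bound (9). For $S=N(u)$, each piece has $z\to1$ and $m_X\to\mu$. This proves (i).

**Proof of (ii).** If $\mu$ is an integer, then $m_X=\mu$, and $f_j\ge0$ suffices. For $j\le5$, direct expansion gives

$$f_2=f_3=y,\qquad f_4=y(1-zy/2),\qquad f_5=y(1-zy).$$

Each is at least $y/(1+y)$, since $(1+y)(1-zy)=1+y^3$. By (8),

$$\frac{1-f_j(z)}{m_X}\le\frac1{(1+y)m_X}\le\frac1{m_X+y}\le\frac1{\bar m}.$$

**Proof of (iii).** By (9), $\psi_j(X)\ge\max\{f_j(z),1-1/m_X\}-o(1)$. If $y\le(1-C)/2$, then (8) gives $1-1/m_X\ge1-1/\bar m-y\ge(1-C)/2-o(1)$. Otherwise, the expression of $f_j$ as a binomial expectation gives

$$f_j(z)\ge\frac{1-z^{j-1}}{j-1}\ge\frac12\min\Big\{y,\frac1{j-1}\Big\}\ge\frac14\min\Big\{1-C,\frac1j\Big\}.\qquad\square$$

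Part (iii) shows that Theorem 4.3 is optimal up to a constant factor when $C_\ell$ is bounded away from $2/3$. Part (i) shows that pruning the neighborhood is necessary. Part (ii) with $C=1/2$ shows that the threshold $2/3$ cannot be lowered below $1/2$. The same graphs also settle the trade-off in Theorem 4.1(a).

**Corollary 5.2.** *Let $\ell\le5$ and $0<\varepsilon_0<\tau<1$. There are graphs with $1-C_\ell\to\varepsilon_0$ in which the union of all local sets with $\psi_\ell\le\tau$ has $p_\ell\le1-\varepsilon_0/\tau+o(1)$.*

*Proof.* Fix $\tau'\in(\tau,1)$ and apply Theorem 5.1(ii) with $C=1-\tau'$. For large $s$, every nonempty local set of $G_s$ has $\psi_\ell>\tau$. Take disjoint copies of $G_s$ and of the $(\ell+1)$-clique, so that the copies of $G_s$ hold an $\varepsilon_0/\tau'+o(1)$ fraction of the wedges. Then $1-C_\ell=\varepsilon_0+o(1)$, and no node of those copies can be covered. Now let $\tau'$ decrease to $\tau$. □

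For arbitrary ℓ, the same argument applies with $\tau'=1/2$ and $\tau$ just below $1/2$. So the coefficient of $(1-C_\ell)/\tau$ in Theorem 4.1(a) cannot be reduced for any clique size.

### 5.2 Guarantees for real-world networks

In some co-authorship networks, $C_\ell$ grows with ℓ [11]. Theorem 4.1(b) can then improve substantially on the bounds that use $C_2$. Table 1 gives two examples. When the higher-order coefficients are small, the bound $1-C_2$ remains the better one.

**Table 1: Approximate guarantees computed from the coefficients in [11, Table I].** The three middle bounds are on the smallest $\psi_2$ of a local set. The last column is the fraction of 4-wedges covered by disjoint clusters with $\psi_4\le1/2$.

| Network | $C_2$ | $C_4$ | Bound (1) | $1-C_2$ | $\frac54(1-C_4)$ | Coverage |
|---|---|---|---|---|---|---|
| arxiv-HepPh | 0.659 | 0.788 | 0.663 | 0.341 | **0.265** | 0.576 |
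| DBLP | 0.306 | 0.821 | 0.961 | 0.694 | **0.224** | 0.642 |

## 6 DISCUSSION

A large higher-order clustering coefficient forces more than one good neighborhood. It yields disjoint local clusters that cover most wedges, and it yields a single cluster that is good for all smaller cliques.

Three gaps remain. The threshold above which the conductance of a local set must decay with the clique size lies between $1/2$ and $2/3$. The best constant in Theorem 4.1(b) lies between $1$ and $5/4$. Finally, our bound on the number of rounds of Algorithm 1 is polynomial but large, and it would be useful to obtain the same coverage in time close to that of listing the cliques.
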